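# Universal Rates of ERM: Learnability and the Exact Logarithmic Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke and Xu (2024) proved that a concept class that is universally learnable by *empirical risk minimization* (ERM) has one of four rates in the realizable case: $e^{-n}$, $1/n$, $\log(n)/n$, or arbitrarily slow. They left open which classes are learnable in this sense. We answer this question for every measurable class, turning their tetrachotomy into a *pentachotomy* with no learnability assumption. There is a single obstruction: up to relabelling and pointwise limits, a copy of the finite sets together with the all-ones function on an uncountable Borel set.

We also determine the exact leading constant of the $\log(n)/n$ rate, for every class and every target. It equals a combinatorial quantity that we call the *eluder density*. This quantity is either zero or at least one, it takes every real value in $[1,\infty)$, and it equals $\lfloor d/2\rfloor$ for halfspaces in $\mathbb R^d$.

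## 1 Introduction

PAC theory bounds the error of a learner against a distribution that may change with the sample size. The universal model of Bousquet et al. (2021) instead fixes the distribution and follows the *learning curve* as the sample grows. We study this curve for the worst empirical risk minimizer.

Let $\mathcal X$ be a Polish space and let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ be a concept class. Throughout, classifiers are Borel and $\mathcal H$ is *measurable*, meaning that it has a jointly Borel parametrization. This is the usual assumption in universal learning (see Appendix A).

For a distribution $P$ on $\mathcal X\times\{0,1\}$, put $\mathrm{er}_P(h)=P\{(x,y):h(x)\ne y\}$. We call $P$ *realizable*, written $P\in\mathrm{RE}(\mathcal H)$, if $\inf_{h\in\mathcal H}\mathrm{er}_P(h)=0$. It is *centered at* $h^*$, written $P\in\mathrm{RE}(\mathcal H,h^*)$, if also $\mathrm{er}_P(h^*)=0$. Every realizable distribution has a center, which may lie outside $\mathcal H$.

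The *version space* $V_n$ consists of the concepts consistent with the first $n$ examples of an i.i.d. sequence from $P$. An ERM may return any of them, so we study
$$W_n=\sup_{h\in V_n}\mathrm{er}_P(h),\qquad L_P(n)=\mathbb E[W_n].$$
An empty supremum is zero. No ERM has expected error above $L_P(n)$, and by measurable selection there are ERMs that come arbitrarily close to it.

**Definition 1 (Universal learning by ERM; Hanneke and Xu, 2024).** The class $\mathcal H$

- is *universally learnable by ERM* if $L_P(n)\to0$ for all $P\in\mathrm{RE}(\mathcal H)$;
- has *exact rate $R$* if every $P\in\mathrm{RE}(\mathcal H)$ satisfies $L_P(n)\le c'R(cn)$ for all large $n$, and some $P\in\mathrm{RE}(\mathcal H)$ satisfies $L_P(n)\ge c'R(cn)$ infinitely often;
- *requires arbitrarily slow rates* if such a lower bound holds for every $R(n)\to0$.

In each bound, the constants $c,c'>0$ may depend on $P$.

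For $|\mathcal H|\ge3$, Theorem 1 of Hanneke and Xu (2024) states the following. Finite classes have exact rate $e^{-n}$. Infinite classes with no infinite star-eluder sequence (see Remark 3) have exact rate $1/n$. Classes with such a sequence and finite VC dimension have exact rate $\log(n)/n$. Classes of infinite VC dimension require arbitrarily slow rates.

The last category mixes classes on which ERM always converges with classes on which it does not, and Hanneke and Xu (2024, Section 1.1) ask for a characterization that separates them. In the third category, their fine-grained bounds leave the coefficient of $\log(n)/n$ undetermined, even up to a numerical factor. We settle both points.

**Question 1.** Which classes are universally learnable by ERM? When the rate is $\log(n)/n$, what is its exact constant?

### 1.1 Basic examples

The following examples show what an answer must account for. Details are in Appendix B. By the *logarithmic constant* we mean $\sup_P\limsup_n nL_P(n)/\ln n$.

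**Example 1 (One concept can destroy learnability; Hanneke and Xu, 2024, Example 5).** The indicators of finite subsets of $[0,1]$ are universally learnable by ERM. After adding the all-ones function, they are not. Neither class is universal Glivenko–Cantelli.

**Example 2 (Halfspaces).** Halfspaces in $\mathbb R^d$ have VC dimension $d+1$, and their growth function has degree $d$. Their logarithmic constant is $\lfloor d/2\rfloor$.

**Example 3 (Large dimension, small constant).** The product of $d$ threshold classes on $\mathbb N$ and one singleton class has VC-eluder dimension at least $d$. Its logarithmic constant is $1$.

**Example 4 (Non-integer constants).** For each real $\alpha\ge1$, some VC class on a countable domain has logarithmic constant $\alpha$.

### 1.2 Main results

Our characterization uses two structures, defined formally in Section 2.

- The *eluder density* $\rho(\mathcal H)$ is the supremum of the exponents $\alpha$ for which successive version spaces keep producing about $m^\alpha$ error patterns of bounded size on new sets of $m$ points.
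- A *memorization set* is a set on which limits of concepts can match the target everywhere, and can also match it on any given finite subset and nowhere else.

**Theorem 1 (Pentachotomy with the exact logarithmic constant).** *Every measurable class $\mathcal H$ satisfies*
$$\sup_{P\in\mathrm{RE}(\mathcal H)}\ \limsup_{n\to\infty}\ \frac{n\,L_P(n)}{\ln n}\;=\;\rho(\mathcal H)\;\in\;\{0\}\cup[1,\infty].\tag{1}$$
*If $|\mathcal H|\ge3$, exactly one of the following holds.*

- *$\mathcal H$ is finite. Its exact rate is $e^{-n}$.*
- *$\mathcal H$ is infinite and $\rho(\mathcal H)=0$. Its exact rate is $1/n$.*
- *$1\le\rho(\mathcal H)<\infty$. Its exact rate is $\ln(n)/n$, with leading constant $\rho(\mathcal H)$ in the sense of (1).*
- *$\rho(\mathcal H)=\infty$ and $\mathcal H$ has no uncountable Borel memorization set. It is universally learnable by ERM, but requires arbitrarily slow rates.*
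- *$\mathcal H$ has an uncountable Borel memorization set. It is not universally learnable by ERM, and some realizable $P$ has $L_P(n)=1$ for every $n$.*

**Remark 1.** The four orders of decay are due to Hanneke and Xu (2024), and we use their theorem for them. What is new is the identity (1) and the separation of the last two cases. The table compares the results, with $\mathrm{VCE}$ denoting their VC-eluder dimension.

| Case | Hanneke and Xu (2024) | Theorem 1 |
|---|---|---|
| Rate $\log(n)/n$ | The constant is positive and $O(\mathrm{VCE}(\mathcal H))$ | The constant equals $\rho(\mathcal H)$ |
| $\mathrm{VC}(\mathcal H)=\infty$ | Arbitrarily slow or not learnable | Learnable exactly when there is no uncountable Borel memorization set |

Both new statements hold for each target separately.

**Theorem 2 (Target-specified version).** *Let $\mathcal H$ be measurable and let $h^*$ be a classifier.*

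- *The eluder density at $h^*$ satisfies*
$$\sup_{P\in\mathrm{RE}(\mathcal H,h^*)}\limsup_{n\to\infty}\frac{nL_P(n)}{\ln n}=\rho(\mathcal H,h^*).$$
*It is also the least $a\in[0,\infty]$ such that $\limsup_n nW_n/\ln n\le a$ almost surely for every such $P$.*
- *$L_P(n)\to0$ for all $P\in\mathrm{RE}(\mathcal H,h^*)$ if and only if $\mathcal H$ has no uncountable Borel memorization set centered at $h^*$. Otherwise some $P\in\mathrm{RE}(\mathcal H,h^*)$ has $L_P(n)=1$ for all $n$.*

**Remark 2.** Theorem 2 also covers countable label spaces. Apply it to the binary class $\{\mathbb 1(h\ne h^*):h\in\mathcal H\}$ with the all-zeros target, which has the same learning curves.

### 1.3 Related works

**PAC learning by ERM.** Blumer et al. (1989) gave the classical $O(\mathrm{VC}(\mathcal H)\log(n)/n)$ bound. Komlós, Pach and Woeginger (1992) used a large ghost sample to obtain the leading constant $\mathrm{VC}(\mathcal H)$ as an upper bound. Their argument, which we use, also works with the degree of the growth function. Examples 2 and 3 show that neither constant is exact in general.

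Hanneke (2016) and Zhivotovskiy and Hanneke (2018) refined the logarithm through the star number and local entropy, up to numerical factors. Kontorovich and Larsen (2026) proved that the order $d\ln(n/d)/n$ is tight for halfspaces. The idea of counting only small sets comes from computational geometry (Clarkson and Shor, 1989; Chan et al., 2012), and Kupavskii and Zhivotovskiy (2020) relate it to learning. Real-valued growth exponents go back to Assouad (1983).

**Universal learning.** Bousquet et al. (2021) classified the optimal realizable rates, and Bousquet et al. (2023) found their distribution-free coefficients up to numerical factors. Hanneke and Moran (2026) classified the optimal agnostic rates, and Hanneke and Xu (2025) those of agnostic ERM. Our closest predecessor is Hanneke and Xu (2024). From it we take the block form of eluder sequences, the use of rapidly decreasing block masses, and the use of an initial part of the sample to simplify the version space.

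**Consistency.** Talagrand (1987) characterized the Glivenko–Cantelli property for a fixed distribution. Pestov (2010) treated PAC learning under atomless distributions. Van Handel (2013) proved that a pointwise separable class is universal Glivenko–Cantelli exactly when it contains no Boolean $\sigma$-independent sequence. For separable classes this already points to a criterion for ERM, since an independent sequence of concepts defeats it. It cannot distinguish the two classes of Example 1, which are not separable.

Our use of a weak limit in $L^2$ follows van Handel (2013) and Bourgain, Fremlin and Talagrand (1978). Our Cantor set construction is in the spirit of Mycielski (1967).

## 2 Technical overview

Fix a classifier $h^*$. For a finite set or tuple $F$ of points, let $V_F=\{h\in\mathcal H:h=h^*\text{ on }F\}$. For a sequence of sets $(B_t)$, write $B_{<t}=B_1\cup\dots\cup B_{t-1}$.

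**Definition 2 (Error patterns).** The *pattern* of $h$ on a finite set $B$ is $\{x\in B:h(x)\ne h^*(x)\}$. For $V\subseteq\mathcal H$, let $N_k(V,B)$ be the number of distinct patterns of size at most $k$ that members of $V$ have on $B$.

**Definition 3 (Eluder density).** Let $\alpha>0$. An *$\alpha$-eluder sequence centered at $h^*$* is a sequence of nonempty finite sets $B_1,B_2,\ldots$ with $|B_t|\to\infty$ such that, for some fixed integer $k\ge1$,
$$N_k(V_{B_{<t}},B_t)\ge|B_t|^{\alpha-o(1)}\qquad(t\to\infty).$$
The *eluder density at $h^*$*, denoted $\rho(\mathcal H,h^*)$, is the supremum of the $\alpha$ for which such a sequence exists. We put $\rho(\mathcal H)=\sup_{h^*}\rho(\mathcal H,h^*)$.

Along an $\alpha$-eluder sequence every $V_{B_{<t}}$ is nonempty, so the labels given by $h^*$ are realizable.

**Remark 3.** The structures of Hanneke and Xu (2024) can be written in this notation. An infinite *star-eluder sequence* has $|B_t|=t$, and every singleton of $B_t$ is a pattern of $V_{B_{<t}}$. An infinite *VC-eluder sequence* has $|B_t|=t$, and $V_{B_{<t}}$ shatters $B_t$. The *VC-eluder dimension* is the supremum of the $d$ for which the shattering condition can be met, for some center, with all $|B_t|=d$.

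**Definition 4 (Memorization set).** A set $C\subseteq\mathcal X$ is a *memorization set centered at $h^*$* if each of the following functions is the pointwise limit on $C$ of a sequence in $\mathcal H$:

- the function $h^*$;
- for every finite $F\subseteq C$, the function equal to $h^*$ on $F$ and to $1-h^*$ on $C\setminus F$.

A memorization set *of $\mathcal H$* is one centered at some classifier.

*Proof sketch of Theorems 1 and 2.* **For the constant**, the lower bound must handle an arbitrary family of $m^\alpha$ small patterns, whose members may overlap heavily. We extract from it a tree with branching numbers $D_1,\dots,D_\ell$ whose product is $m^{\alpha-o(1)}$. Points on level $i$ receive mass about $\ln(D_i)/n$. The sample then misses an entire branch, of mass about $\alpha\ln(m)/n$. For the upper bound, we show that the patterns of size $j$ outnumber those of bounded size by at most a polynomial in $j$. A ghost-sample argument absorbs this polynomial without changing the leading constant.

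**For learnability**, suppose ERM fails. We find one nonzero function $u$ that is a weak limit of error sets avoiding almost any prescribed finite sample. On $\{u>0\}$, any set of tuples of positive measure can then be shrunk so that a concept chosen from some coordinates is correct on those and wrong on all the others. Alternating this step with a doubling of the coordinates produces a Cantor set that is a memorization set.

## 3 Exact universal rates

This section derives Theorem 2 from four lemmas, which are proved in Appendix C.1.

### 3.1 The constant of the $\log(n)/n$ rate

**Lemma 1 (Lower bound).** *If $\mathcal H$ has an $\alpha$-eluder sequence centered at $h^*$, then some $P\in\mathrm{RE}(\mathcal H,h^*)$ satisfies $\limsup_n nL_P(n)/\ln n\ge\alpha$ and, almost surely, $\limsup_n nW_n/\ln n\ge\alpha$.*

**Lemma 2 (Upper bound).** *If $\mathcal H$ has no $\alpha$-eluder sequence centered at $h^*$, then every $P\in\mathrm{RE}(\mathcal H,h^*)$ satisfies $\limsup_n nL_P(n)/\ln n\le\alpha$ and, almost surely, $\limsup_n nW_n/\ln n\le\alpha$.*

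*Proof of the first bullet of Theorem 2.* Apply Lemma 1 to every $\alpha$ that admits a sequence, and Lemma 2 to every $\alpha>\rho(\mathcal H,h^*)$. ∎

### 3.2 Failure of learnability

**Lemma 3 (Memorization implies failure).** *If $\mathcal H$ has an uncountable Borel memorization set centered at $h^*$, then some $P\in\mathrm{RE}(\mathcal H,h^*)$ has $L_P(n)=1$ for all $n$.*

**Lemma 4 (Failure implies memorization).** *If $L_P(n)\not\to0$ for some $P\in\mathrm{RE}(\mathcal H,h^*)$, then $\mathcal H$ has a memorization set centered at $h^*$ that is homeomorphic to $\{0,1\}^{\mathbb N}$.*

*Proof of the second bullet of Theorem 2.* The set in Lemma 4 is compact and uncountable, so Lemmas 3 and 4 give the two directions. ∎

## 4 Equivalent characterizations

To deduce Theorem 1, we relate the new structures to the known ones. The two lemmas are proved in Appendix C.2.

**Lemma 5.** *The following are equivalent: $\rho(\mathcal H,h^*)>0$; $\rho(\mathcal H,h^*)\ge1$; $\mathcal H$ has an infinite star-eluder sequence centered at $h^*$.*

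**Lemma 6.** *We have $\rho(\mathcal H)\le\mathrm{VC}(\mathcal H)$, and $\rho(\mathcal H)=\infty$ if and only if $\mathrm{VC}(\mathcal H)=\infty$. Both are infinite if $\mathcal H$ has an infinite memorization set.*

*Proof of Theorem 1.* Take the supremum over $h^*$ in Theorem 2 and use Lemma 5 to obtain (1). A finite class has $\rho(\mathcal H)=0$. Hence, by Lemmas 5 and 6, the five conditions are exclusive and exhaustive.

The same lemmas identify the first three conditions with the first three cases of Hanneke and Xu (2024, Theorem 1), and the union of the last two with $\mathrm{VC}(\mathcal H)=\infty$. That theorem supplies the rates. The second bullet of Theorem 2 supplies the statements about learnability. ∎

## 5 Appendix Summary

Appendix A collects the standard facts we use. Appendix B verifies the examples. Appendix C proves Lemmas 1–6, using three finite-sample lemmas proved in Appendix D.

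## 6 Conclusion and Future Directions

Every measurable class with at least three concepts falls into one of five categories under worst-case ERM, and the logarithmic rate has an exact combinatorial constant. As usual in universal learning, our lower bound on this constant holds along a subsequence of sample sizes. We do not determine when one distribution attains it at all large sample sizes. We also leave open the exact constant of the $1/n$ rate.

## A Preliminaries

Following Bousquet et al. (2021), a class is *measurable* if $\mathcal H=\{h_\theta:\theta\in\Theta\}$, where $\Theta$ is a standard Borel space and $(\theta,x)\mapsto h_\theta(x)$ is Borel. Each $V_F$ is then measurable too. Some assumption of this kind is needed even for VC classes (Blumer et al., 1989; Campos et al., 2026).

We write $\mu$ for the marginal of $P$ on $\mathcal X$, and $X_1,X_2,\ldots$ for the sample points. If $P$ is realizable, choose $g_j\in\mathcal H$ with $\mathrm{er}_P(g_j)\le2^{-j}$. By Borel–Cantelli, $\limsup_j g_j$ is a center of $P$, and $g_j\to h^*$ holds $\mu$-almost everywhere for any center $h^*$.

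We use the following standard facts.

**(F1)** (Kechris, 1995.) Projections of Borel sets are analytic, hence universally measurable. This covers the events below that quantify over concepts. A Borel relation has a universally measurable selector on its projection (Jankov–von Neumann). For any given probability measure, this selector is Borel on a Borel subset of the projection with the same measure. Every uncountable Borel set carries an atomless probability measure. Borel probability measures on Polish spaces are inner regular with respect to compact sets.

**(F2)** (Sauer's lemma.) A class of VC dimension at most $d$ has at most $(m+1)^d$ patterns on $m$ points.

**(F3)** (Erdős and Rado, 1960.) Given $k$ and $s$, every large enough family of sets of size at most $k$ contains $s$ distinct sets whose pairwise intersections are all equal.

**(F4)** (Kaas and Buhrman, 1980.) If $Z$ is binomial and $t\le\mathbb EZ$ is an integer, then $\mathbb P(Z\ge t)\ge1/2$.

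**(F5)** (Clarkson and Shor, 1989.) Among $m$ points in general position in $\mathbb R^d$, halfspaces cut off $O_{d,k}(m^{\lfloor d/2\rfloor})$ subsets of size at most $k$.

## B Detailed examples

By Theorem 1, it suffices to examine memorization sets and to compute $\rho$.

**Example 1 restated.** The pointwise limit of a sequence of indicators of finite sets has countable support. On an uncountable set, $h^*$ and $1-h^*$ cannot both be such limits. So the first class has no uncountable memorization set. For the second class, $[0,1]$ is a memorization set centered at the all-ones function.

**Example 2 restated.** Let $s=\lfloor d/2\rfloor$. For the lower bound we may assume $s\ge1$, and we use the classical moment curve. Take the points $(i,i^2,\dots,i^d)$, $i\in\mathbb N$, with the all-zeros center. For any set $A$ of $s$ integers, the inequality $-\prod_{a\in A}(i-a)^2\ge0$ defines a halfspace that contains exactly the points indexed by $A$. Disjoint blocks of sizes $t=1,2,\ldots$ therefore satisfy $N_s(V_{B_{<t}},B_t)\ge\binom ts$. Thus $\rho\ge s$.

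For the upper bound, let $B$ be a block of any $\alpha$-eluder sequence. Every halfspace labelling of $B$ is given by the signs of $\langle v,(x,1)\rangle$ for some $v\in\mathbb R^{d+1}$ that makes all these numbers nonzero. Let $v^*$ represent $h^*$ on $B$ in this way. The points
$$p_x=(x,1)/\langle v^*,(x,1)\rangle,\qquad x\in B,$$
lie in a $d$-dimensional affine space. The concept represented by $v$ errs at $x$ exactly when $\langle v,p_x\rangle<0$. A small perturbation into general position preserves these finitely many strict cuts. By (F5), $N_k(\mathcal H,B)=O_{d,k}(|B|^s)$, so $\alpha\le s$.

**Example 3 restated.** The domain is the disjoint union of $d+1$ copies of $\mathbb N$. A concept is a threshold $\mathbb 1(x\ge a_i)$ on copy $i$ for each $i\le d$, and a singleton on the last copy.

With the all-zeros center, let $B_t$ contain the point $t$ of each of the first $d$ copies. Then $V_{B_{<t}}$ shatters $B_t$, so $\mathrm{VCE}\ge d$. Disjoint blocks in the last copy give $\rho\ge1$. A chain of sets has at most $2k+1$ members within Hamming distance $k$ of a given set. Hence $N_k(\mathcal H,B)\le(2k+1)^d(|B|+1)$ for every center, and $\rho=1$.

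**Example 4 restated.** For integer $\alpha$, take the indicators of the $\alpha$-element subsets of $\mathbb N$. Disjoint blocks with the all-zeros center give $\rho\ge\alpha$, and (F2) gives equality.

For non-integer $\alpha$ we use a random hypergraph, a standard way to obtain fractional growth exponents. Let $k=\lceil\alpha\rceil$ and $c=\max\{e^2,1/(k-\alpha)\}$. On $N$ vertices, make each $k$-set an edge independently with probability $N^{\alpha-k}$. A fixed $m$-set spans at most $m^\alpha(m/N)^{k-\alpha}$ edges in expectation. By the Chernoff bound, it spans at least $cm^\alpha$ edges with probability at most
$$\Big(\frac ec\,(m/N)^{k-\alpha}\Big)^{cm^\alpha}\le e^{-cm}(m/N)^m.$$
There are at most $(eN/m)^m$ such sets, and $\sum_{m\ge1}e^{-(c-1)m}<1/2$. The total number of edges is concentrated around its mean. So for all large $N$ there is a hypergraph with $\Omega(N^\alpha)$ edges in which every $m$-set spans at most $cm^\alpha$ edges.

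Place these hypergraphs on disjoint vertex sets, and let $\mathcal H$ consist of the indicators of their edges. The vertex sets form an $\alpha$-eluder sequence centered at zero. On any $m$ points, $\mathcal H$ has at most $(m+1)^{k-1}$ traces of size below $k$. It has at most $cm^\alpha$ traces of size $k$, since $m\mapsto m^\alpha$ is superadditive. As $k-1<\alpha$, we get $\rho(\mathcal H)=\alpha$.

## C Proofs

### C.1 Omitted proofs in Section 3

**Proof of Lemma 1.** Let $(B_t)$ and $k$ be as in Definition 3.

*The distribution.* Put $t_0=n_0=1$. For $s\ge1$, let $q_s=2^{-s}/n_{s-1}$, and choose $t_s>t_{s-1}$ so large that:

- $m_s:=|B_{t_s}|\ge16$;
- the family $\mathcal F_s$ of patterns of size at most $k$ of $V_{B_{<t_s}}$ on $B_{t_s}$ is nonempty;
- $n_s:=\lceil m_s\ln(m_s)/q_s\rceil\le m_s^{1+1/s}$.

The sequence $n_s$ is increasing, $\ln n_s\sim\ln m_s$, and
$$\sum_{i>s}q_i\le2^{-s}/n_s\qquad(s\ge0).\tag{2}$$

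Every member of $\mathcal F_s$ lies in $B'_s=B_{t_s}\setminus B_{<t_s}$. The sets $B'_s$ are disjoint from each other and from $B_1$. Apply Lemma 9 to $\mathcal F_s$ on $B'_s$, with parameters $m_s$ and $n_s$. It gives a measure $\nu_s$ of mass at most $q_s$.

Let $\mu$ be $\sum_s\nu_s$ with the remaining mass placed on one point of $B_1$. Label by $h^*$ to obtain $P$. A concept in $V_{B_{<t_s}}$ has error at most $\sum_{i\ge s}q_i$, which tends to zero. Hence $P\in\mathrm{RE}(\mathcal H,h^*)$.

*The error at sample size $n_s$.* By (2), with probability at least $1-2^{-s}$ the first $n_s$ points avoid every $B'_i$ with $i>s$. By Lemma 9, with probability $1-o(1)$ they also avoid some $A\in\mathcal F_s$ with
$$\mu(A)\ge\frac{\ln|\mathcal F_s|-c_k\ln\ln m_s}{n_s+n_s^{2/3}}\ge(\alpha-o(1))\frac{\ln n_s}{n_s}.$$
On both events, a concept in $V_{B_{<t_s}}$ with pattern $A$ on $B_{t_s}$ is consistent with the sample and has error at least $\mu(A)$.

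Thus $W_{n_s}\ge(\alpha-o(1))\ln(n_s)/n_s$ with probability tending to one. This gives the bound in expectation. Events whose probabilities tend to one occur infinitely often almost surely, which gives the other bound. ∎

**Proof of Lemma 2.**

*Step 1: a property of every sequence.* Let $x=(x_1,x_2,\ldots)\in\mathcal X^{\mathbb N}$ and $k\ge1$. We claim that there are $j,m_0\ge1$ such that
$$N_k(V_{(x_1,\dots,x_j)},B)<|B|^\alpha\quad\text{for every finite set $B$ of entries of $x$ with }|B|\ge m_0.\tag{3}$$
Suppose not. Given $B_1,\dots,B_{t-1}$, take $j$ such that $x_1,\dots,x_j$ include all their points. Then take $B_t$ that violates (3) with $m_0=t$. Since $V_{(x_1,\dots,x_j)}\subseteq V_{B_{<t}}$, this builds an $\alpha$-eluder sequence, contrary to the hypothesis.

Use (3) first with $k=\lfloor\alpha\rfloor+1$. A shattered $m$-set has at least $\binom mk$ patterns of size at most $k$, which exceeds $m^\alpha$ for large $m$. So for some $d\ge1$, the class $V_{(x_1,\dots,x_j)}$ shatters no $d+1$ entries of $x$. Now use (3) with $k=d$, and keep the larger of the two values of $j$.

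We obtain positive integers $j,d,b$, depending on $x$, such that $z=(x_1,\dots,x_j)$ and $x'=(x_{j+1},x_{j+2},\ldots)$ have the following property.

> $Q(z,x')$: the class $V_z$ shatters no $d+1$ entries of $x'$, and $N_d(V_z,B)\le b(|B|+1)^\alpha$ for every finite set $B$ of entries of $x'$.

*Step 2: deterministic parameters.* There are countably many triples $(j,d,b)$. Fix one for which $Q$ has positive probability under $\mu^j\otimes\mu^{\mathbb N}$, and put $p(z)=\mu^{\mathbb N}\{x':Q(z,x')\}$.

The property passes from $x'$ to its odd and its even subsequence. These are independent copies of $x'$, so $p(z)\le p(z)^2$ and $p(z)\in\{0,1\}$. Call $z$ *good* if $p(z)=1$. By Fubini's theorem, the good tuples have measure $q>0$.

*Step 3: the learning curve.* Let $\ell=\lfloor\sqrt n\rfloor$, and cut the first $\ell$ sample points into disjoint $j$-tuples. One of them, say $z$, is good except with probability $\delta_n=(1-q)^{\lfloor\ell/j\rfloor}$.

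Condition on the first $\ell$ points, and fix an integer $r\ge1$. We have $V_n\subseteq V_z$. Lemma 8 applies to $V_z$ and the other $n-\ell$ points, with $\Pi=b((r+1)n+1)^\alpha$. Therefore
$$L_P(n)\le\delta_n+\Big(1+\frac2r\Big)\frac{\alpha\ln n+O(1)}{n-\ell}.$$
Multiply by $n/\ln n$ and let $n\to\infty$, then $r\to\infty$. This gives the first assertion.

For $\gamma>0$, the tail bound in Lemma 8 gives
$$\mathbb P\Big(W_n>\Big(1+\frac2r\Big)\frac{(\alpha+\gamma)\ln n}{n-\ell}\Big)\le\delta_n+O(n^{-\gamma}).$$
This is summable along $n=\lfloor(1+\gamma)^i\rfloor$. Since $W_n$ is nonincreasing, Borel–Cantelli yields
$$\limsup_n \frac{nW_n}{\ln n}\le(1+\gamma)\Big(1+\frac2r\Big)(\alpha+\gamma)\quad\text{almost surely}.$$
Take $\gamma=1/r$ and let $r\to\infty$. ∎

**Proof of Lemma 3.** Let $\mu$ be an atomless probability measure on the memorization set $C$, and label by $h^*$. Some sequence of concepts converges to $h^*$ on $C$, so $P$ is realizable by dominated convergence.

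Let $F\subseteq C$ be the set of the first $n$ sample points. Some sequence of concepts converges to $h^*$ on $F$ and to $1-h^*$ on $C\setminus F$. Its members are eventually consistent with the sample, and their errors tend to $\mu(C\setminus F)=1$. Thus $W_n=1$ almost surely. ∎

**Proof of Lemma 4.** Write $E_\theta=\{x:h_\theta(x)\ne h^*(x)\}$. Since $L_P$ is nonincreasing, there is $\varepsilon>0$ with $L_P(n)\ge2\varepsilon$ for all $n$. Hence $\mathbb P(W_n>\varepsilon)\ge\varepsilon$ for all $n$.

*Step 1: a weak limit that survives almost every sample.* Let
$$\mathcal U=\Big\{v\in L^2(\mu):0\le v\le1,\ \int v\,d\mu\ge\varepsilon\Big\},$$
with the weak topology. This space is compact, and it is metrizable because $L^2(\mu)$ is separable. For open $O\subseteq\mathcal U$, the set $\{\theta:\mathbb 1_{E_\theta}\in O\}$ is Borel, since $\theta\mapsto\int_{E_\theta}g\,d\mu$ is Borel for each $g\in L^2(\mu)$. Define
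$$a_n(O)=\mathbb P\big(\exists\theta:\ \mathbb 1_{E_\theta}\in O\text{ and }X_1,\dots,X_n\notin E_\theta\big).$$
This is nonincreasing in $n$, and independence gives $a_{in}(O)\le a_n(O)^i$. So either $a_n(O)=1$ for all $n$, or $a_n(O)\to0$.

If every point of $\mathcal U$ had a neighborhood of the second kind, a finite subcover would give $a_n(\mathcal U)\to0$. But $a_n(\mathcal U)\ge\mathbb P(W_n>\varepsilon)\ge\varepsilon$. Hence some $u\in\mathcal U$ has only neighborhoods of the first kind. Using a countable neighborhood base at $u$, we obtain:

> $(*)$ For every $n\ge0$ and $\mu^n$-almost every $z\in\mathcal X^n$, there are $\theta_1,\theta_2,\ldots$ such that no $E_{\theta_i}$ contains an entry of $z$, and $\mathbb 1_{E_{\theta_i}}\to u$ weakly.

Fix a Borel version of $u$, and concepts $g_j$ converging to $h^*$ almost everywhere. Put
$$G=\{x:u(x)>0\text{ and }g_j(x)\to h^*(x)\}.$$
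Then $\mu(G)>0$. Moreover, $\mu$ has no atom in $G$. Indeed, at an atom $x$, property $(*)$ applies with $z=x$, and testing against $\mathbb 1_{\{x\}}$ gives $u(x)=0$.

*Step 2: separating coordinates.*

**Claim 1.** *Let $J$ be finite, let $I\subseteq J$, and let $K\subseteq G^J$ be Borel with $\mu^J(K)>0$. There are a Borel set $K'\subseteq K$ of positive measure and a map $\vartheta:\mathcal X^I\to\Theta$ such that, for all $x\in K'$ and $\sigma\in J$,*
$$x_\sigma\in E_{\vartheta(x_I)}\iff\sigma\notin I.\tag{4}$$

*Proof of Claim 1.* For $z\in\mathcal X^I$, let $K_z\subseteq G^{J\setminus I}$ be the section of $K$. An empty product is read as a one-point probability space. The function
$$\Phi(z,\theta)=\mu^{J\setminus I}\big(K_z\cap E_\theta^{J\setminus I}\big)$$
is Borel.

The tuples $z$ that satisfy $(*)$ and have $\mu^{J\setminus I}(K_z)>0$ form a set of positive measure. Fix one, with its sequence $\theta_i$. The tensor powers of $\mathbb 1_{E_{\theta_i}}$ converge weakly to the tensor power of $u$. This is immediate against product functions, and it extends to all of $L^2$ by density and boundedness. Since $u>0$ on $G$,
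$$\Phi(z,\theta_i)\longrightarrow\int_{K_z}\prod_{\sigma\in J\setminus I}u(y_\sigma)\,d\mu^{J\setminus I}(y)>0.$$

So the Borel relation
$$\{(z,\theta):E_\theta\text{ contains no entry of }z,\text{ and }\Phi(z,\theta)>0\}$$
has a projection of positive measure. By (F1), it has a Borel selector $\vartheta$ on a Borel set $D$ of positive measure. Extend $\vartheta$ arbitrarily, and put
$$K'=\{x\in K:\ x_I\in D,\text{ and }x_\sigma\in E_{\vartheta(x_I)}\text{ for all }\sigma\notin I\}.$$
Then (4) holds on $K'$, and $\mu^J(K')=\int_D\Phi(z,\vartheta(z))\,d\mu^I(z)>0$. This proves the claim.

*Step 3: a tree of compact sets.* Let $J_m=\{0,1\}^m$. We construct compact sets $K_m\subseteq G^{J_m}$ of positive measure with three properties.

1. The coordinate projections $C_\sigma$ of $K_m$, for $\sigma\in J_m$, are pairwise disjoint and have diameter at most $2^{-m}$.
2. If $m\ge1$ and $x\in K_m$, then $(x_{\sigma\beta(\sigma)})_{\sigma\in J_{m-1}}\in K_{m-1}$ for every $\beta:J_{m-1}\to\{0,1\}$.
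3. For each $I\subseteq J_m$, some map $\vartheta_{m,I}$ satisfies (4) on $K_m$.

For $m=0$, start from $G$. For $m\ge1$, start from the set of all tuples that satisfy the condition in property 2. To see that this set has positive measure, consider doubling one coordinate of a set $K$, that is, replacing $K$ by
$$\{(y,a,a'):(y,a)\in K,\ (y,a')\in K\}.$$
By Cauchy–Schwarz, the new measure is at least the square of the old one. Our starting set is obtained from $K_{m-1}$ by doubling each of its coordinates in turn.

Since $\mu$ has no atom in $G$, almost all tuples in the starting set have distinct entries. Such tuples are covered by countably many products of pairwise disjoint open sets of diameter at most $2^{-m}$. Intersect with one such product that retains positive measure. Next apply Claim 1 once for each $I\subseteq J_m$. Finally pass to a compact subset $K_m$ of positive measure. All three properties are inherited by subsets, so they hold for $K_m$.

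*Step 4: the Cantor set.* Property 2 gives $C_{\sigma0}\cup C_{\sigma1}\subseteq C_\sigma$. For $\omega\in\{0,1\}^{\mathbb N}$, let $\varphi(\omega)$ be the unique point of $\bigcap_mC_{\omega|m}$. By property 1, $\varphi$ is a continuous injection. Its image $C\subseteq G$ is therefore homeomorphic to $\{0,1\}^{\mathbb N}$.

We next show that
$$\prod_{\sigma\in J_m}(C\cap C_\sigma)\subseteq K_m.\tag{5}$$
A tuple on the left has the form $(\varphi(\omega_\sigma))_{\sigma\in J_m}$, where $\omega_\sigma$ extends $\sigma$. For each $l\ge m$, choose $x^l\in K_l$. Applying property 2 a total of $l-m$ times shows that $(x^l_{\omega_\sigma|l})_{\sigma\in J_m}\in K_m$. By property 1, these tuples converge to the given one as $l\to\infty$. Since $K_m$ is closed, (5) follows.

It remains to check Definition 4. The concepts $g_j$ converge to $h^*$ on $C$, because $C\subseteq G$.

Let $F\subseteq C$ be finite. For large $m$, its points lie in distinct cells $C_\sigma$ with $\sigma\in J_m$. Let $I$ index these cells, and let $z\in\mathcal X^I$ list the points of $F$ accordingly. Let $f_m$ be the concept with parameter $\vartheta_{m,I}(z)$.

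Complete $z$ by an arbitrary point of $C$ from each other cell. By (5) the resulting tuple lies in $K_m$, so property 3 applies to it. Hence $f_m$ agrees with $h^*$ on $F$, and disagrees with it at every point of $C$ whose cell is disjoint from $F$. Each point of $C\setminus F$ lies in such a cell for all large $m$. Thus $f_m$ converges to $h^*$ on $F$ and to $1-h^*$ on $C\setminus F$. ∎

### C.2 Omitted proofs in Section 4

**Proof of Lemma 5.** A star-eluder sequence is a $1$-eluder sequence with $k=1$. It remains to extract a star-eluder sequence from an $\alpha$-eluder sequence $(B_t)$ with $\alpha>0$.

We have $N_k(V_{B_{<t}},B_t)\to\infty$. By (F3), there are $t_1<t_2<\cdots$ such that $V_{B_{<t_s}}$ has $s+1$ distinct patterns on $B_{t_s}$ with a common pairwise intersection. At least $s$ of them contain a point outside that intersection. Choose one such point from each of $s$ patterns, and call the resulting set $B'_s$.

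Each chosen point lies in only one of the patterns. So every singleton of $B'_s$ is a pattern on $B'_s$ of a member of $V_{B_{<t_s}}\subseteq V_{B'_{<s}}$. Hence $(B'_s)$ is a star-eluder sequence. ∎

**Proof of Lemma 6.** The inequality follows from (F2). If $\mathrm{VC}(\mathcal H)=\infty$, then $\mathcal H$ has an infinite VC-eluder sequence (Hanneke and Xu, 2024, Lemma 9). Its center matters only on a countable set, so it can be taken Borel. Along this sequence, $N_k(V_{B_{<t}},B_t)\ge\binom tk$ for every $k$. Thus $\rho(\mathcal H)=\infty$.

Finally, let $B$ be a finite subset of a memorization set, and let $F\subseteq B$. A late enough member of the sequence associated with $F$ has pattern $B\setminus F$ on $B$. So $B$ is shattered. ∎

## D Technical lemmas

The first lemma combines the usual induction for Sauer's lemma with random sampling in the manner of Clarkson and Shor (1989).

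**Lemma 7 (Small patterns control larger ones).** *Let $d,j\ge1$, and let $B$ be finite. Suppose that $V$ shatters no $d+1$ points of $B$, and that $N_d(V,R)\le\Pi$ for all $R\subseteq B$. Then*
$$N_j(V,B)\le2^{d+1}j^{d(d+1)}\,\Pi.$$

*Proof.* Let $R$ contain each point of $B$ independently with probability $p\in(0,1]$. For a family $\mathcal F$ of subsets of $B$, write $\mathcal F|_R=\{A\cap R:A\in\mathcal F\}$. We first show that, for every integer $d'\ge0$ and every $\mathcal F$ of VC dimension at most $d'$,
$$\mathbb E\big|\mathcal F|_R\big|\ge p^{d'}|\mathcal F|.\tag{6}$$

We use induction on $|B|$. The cases $B=\emptyset$ and $d'=0$ are immediate. Otherwise fix $x\in B$, and put
$$\mathcal F_1=\mathcal F|_{B\setminus\{x\}},\qquad\mathcal F_2=\{A\in\mathcal F:x\notin A,\ A\cup\{x\}\in\mathcal F\}.$$
Then $|\mathcal F|=|\mathcal F_1|+|\mathcal F_2|$, and $\mathcal F_2$ has VC dimension at most $d'-1$. With $R'=R\setminus\{x\}$,
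$$\big|\mathcal F|_R\big|\ge\big|\mathcal F_1|_{R'}\big|+\mathbb 1(x\in R)\,\big|\mathcal F_2|_{R'}\big|.$$
Taking expectations proves (6).

Now let $\mathcal F$ be the family counted by $N_j(V,B)$, which has VC dimension at most $d$. Let $p=1/(2j^{d+1})$. The expected number of $A\in\mathcal F$ with $|A\cap R|>d$ is at most $(jp)^{d+1}|\mathcal F|=p^d|\mathcal F|/2$. Subtracting this from (6) gives
$$\Pi\ge\mathbb E\,N_d(V,R)\ge p^d|\mathcal F|/2.\qquad∎$$

The next lemma uses the large ghost sample of Komlós, Pach and Woeginger (1992).

**Lemma 8 (Ghost samples).** *For all integers $d,r\ge1$ there is $\Gamma=\Gamma(d,r)\ge1$ with the following property. Let $V$ be a measurable class, let $\Pi\ge1$, and let $X_1,\dots,X_{(r+1)n}$ be i.i.d. from $\mu$. Suppose that their set of values $B$ almost surely satisfies the hypotheses of Lemma 7. Put*
$$W=\sup\{\mu(h\ne h^*):h\in V,\ h=h^*\text{ on }X_1,\dots,X_n\}.$$
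*Then, for every $\varepsilon>0$,*
$$\mathbb P(W>\varepsilon)\le\Gamma\Pi\exp\Big(-\frac{rn\varepsilon}{r+2}\Big),\qquad\mathbb EW\le\Big(1+\frac2r\Big)\frac{1+\ln(\Gamma\Pi)}n.$$

*Proof.* Let $t=\lfloor rn\varepsilon\rfloor$, and suppose first that $t\ge1$. Let $\mathcal E$ be the event that some $h\in V$ errs at none of the first $n$ indices and at $t$ or more of the last $rn$. Conditioning on the first $n$ points and using (F4) gives $\mathbb P(W>\varepsilon)\le2\mathbb P(\mathcal E)$.

Fix all $(r+1)n$ points and permute them uniformly at random. The set of indices at which a concept errs is determined by its pattern on $B$. If this set has $j$ elements, the pattern has at most $j$ points. So at most $N_j(V,B)$ such index sets have size $j$.

Each of them lands entirely in the last $rn$ positions with probability at most $(r/(r+1))^j\le e^{-j/(r+1)}$. By exchangeability and Lemma 7,
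$$\mathbb P(W>\varepsilon)\le2^{d+2}\,\Pi\sum_{j\ge t}j^{d(d+1)}e^{-j/(r+1)}\le\Gamma'\,\Pi\,e^{-t/(r+2)}$$
for some $\Gamma'=\Gamma'(d,r)\ge1$. The final bound also holds trivially when $t=0$.

Since $t\ge rn\varepsilon-1$, the tail bound follows with $\Gamma=e\Gamma'$. Integrating the minimum of this bound and $1$ over $\varepsilon>0$ gives the bound on $\mathbb EW$. ∎

The last lemma is the reason the lower bound loses no constant factor.

**Lemma 9 (Missing a heavy pattern).** *For each $k\ge1$ there is $c_k$ with the following property. Let $m\ge16$ and $n\ge1$, let $|B|\le m$, and let $\mathcal F$ be a nonempty family of subsets of $B$, each of size at most $k$. Then there is a measure $\nu$ on $B$, with $\nu(B)\le m\ln(m)/n$, such that the following holds for every probability measure $\mu$ whose restriction to $B$ is $\nu$. With probability at least $1-k/m-2n^{-1/3}$, a sample of size $n$ from $\mu$ avoids some $A\in\mathcal F$ with*
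$$\nu(A)\ge\frac{\ln|\mathcal F|-c_k\ln\ln m}{n+n^{2/3}}.$$

*Proof.* Some size $\ell\le k$ is shared by at least $|\mathcal F|/(k+1)$ members. If $\ell=0$, then $\emptyset\in\mathcal F$ and $|\mathcal F|\le k+1$, so $\nu=0$ works once $c_k\ge\ln(k+1)$. Assume $\ell\ge1$.

*Extracting a tree.* Color $B$ uniformly at random with colors $1,\dots,\ell$. An $\ell$-set receives all the colors with probability $\ell!/\ell^\ell\ge e^{-k}$. Fix a coloring under which at least $e^{-k}|\mathcal F|/(k+1)$ members of size $\ell$ do so. List each of them in color order, and call the resulting set of $\ell$-tuples $T_\ell$.

Put $\Lambda=1+\log_2m$. For $i=\ell,\dots,1$, define $T_{i-1}$ from $T_i$ as follows. Each prefix of length $i-1$ of a member of $T_i$ has between $1$ and $m$ extensions in $T_i$. Group the prefixes by the dyadic interval that contains this number. There are at most $\Lambda$ groups, so one group, with interval $[D_i,2D_i)$, accounts for at least $|T_i|/\Lambda$ members of $T_i$. Let $T_{i-1}$ be that group.

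Every member of $T_{i-1}$ has at least $D_i$ extensions in $T_i$, and $|T_{i-1}|\ge|T_i|/(2\Lambda D_i)$. Since $|T_0|=1$,
$$\prod_{i=1}^\ell D_i\ge\frac{|\mathcal F|}{(k+1)(2e\Lambda)^k}.\tag{7}$$

*Choosing the masses.* Give each point $x$ of color $i$ the weight
$$w(x)=\max\{0,\ln(D_i/\ln m)\}\le\ln m.$$
Put $n'=n+n^{2/3}$ and $\nu=w/n'$. Then $\nu(B)\le m\ln(m)/n$. By (7), every member of $T_\ell$ has total weight at least
$$\sum_{i=1}^\ell\ln D_i-k\ln\ln m\ge\ln|\mathcal F|-c_k\ln\ln m$$
for a suitable $c_k$.

*Finding a missed branch.* Take an infinite i.i.d. sequence from $\mu$ and an independent Poisson variable $\tau$ of mean $n'$. By Chebyshev's inequality, $\mathbb P(\tau<n)\le2n^{-1/3}$. Let $U$ be the set of points of $B$ that do not appear among the first $\tau$ draws. The events $x\in U$ are independent and have probabilities $e^{-w(x)}$.

Start from the empty tuple. At step $i$, extend the current member of $T_{i-1}$ to a member of $T_i$ by the first available point of $U$, in a fixed order. The earlier steps depend only on points of colors below $i$, and there are at least $D_i$ candidates, all of color $i$.

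If $D_i\le\ln m$, the candidates have weight zero and lie in $U$ almost surely. Otherwise the step fails with conditional probability at most
$$\Big(1-\frac{\ln m}{D_i}\Big)^{D_i}\le\frac1m.$$
So with probability at least $1-k/m$, some member of $T_\ell$ lies entirely in $U$. When $\tau\ge n$, the first $n$ draws avoid it as well. ∎
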